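\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\peak}{peak}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\Do}{\Delta_{out}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Multiprocessor Pebbling without Recomputation:\\
Approximating Time, Communication Volume\\ and Total Memory Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiprocessor red-blue pebbling describes how time, communication and memory can be traded against each other when a computational DAG is executed on $k$ processors. For general DAGs, the known results on optimizing this trade-off are mostly negative. We show that for strategies without recomputation, on DAGs of bounded out-degree, the whole trade-off can be approximated within polylogarithmic factors, provided that communication is measured by volume and memory is measured over the whole machine.

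Suppose that an $n$-node DAG of maximum out-degree $\Do$ has such a strategy with $T$ parallel compute steps, at most $c$ transfers per processor, and at most $M$ values stored at any moment. In randomized polynomial time, we find one on the same $k$ processors with $O(T\log^5 n)$ compute steps, $O(\Do\, c\log n)$ transfers per processor, and $O(M\log^2 n)$ stored values. A key ingredient is a theorem that converts small average memory into small peak memory. When communication is free, it gives time $(2+\varepsilon)T$ with memory $O(M\log^2 n/\varepsilon)$ on every DAG.

Measuring volume is essential. If parallel I/O steps are charged instead, then the optimal cost without recomputation cannot be approximated within $2^{\log^{1-\varepsilon}n}$, unless NP has quasi-polynomial-time algorithms. This holds already for out-degree $3$ and unlimited memory, with $k$ and the price of an I/O step part of the input.
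\end{abstract}

\section{Introduction}

A parallel execution of a computation should finish early, move little data between the processors, and keep few intermediate results in memory. These goals conflict. Spreading dependent operations over many processors creates traffic, while working on many independent parts at once fills the memory. For regular computations such as matrix multiplication, the best compromises are well understood. For a computation given as an arbitrary directed acyclic graph (DAG), we would like an algorithm that finds them.

B\"ohnlein, Papp and Yzelman~\cite{BPY} introduced multiprocessor red-blue pebbling (MPP) to study this three-way trade-off. As in the game of Hong and Kung~\cite{HK}, a pebble on a node indicates that its value is stored. Every processor has red pebbles of its own shade, and values travel between processors through a shared memory, represented by blue pebbles. They show that MPP is APX-hard, and that the cost in excess of the unavoidable computation cannot be approximated to any finite factor. Their general approximation guarantee comes from a strategy that sends every operand through the shared memory. This leaves open whether an efficient algorithm can find an execution that is parallel, light on communication and light on memory, whenever one exists.

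For an example, consider $k$ disjoint copies of the $k\times k$ grid, with edges directed rightwards and downwards. A single processor can handle the copies one by one. This needs no communication and stores $O(k)$ values, but takes $k^3$ steps. Giving each processor its own copy takes $k^2$ steps and still needs no communication, but now $\Theta(k^2)$ values are stored at once. Finally, we can handle the copies one by one, with the $j$-th processor computing the $j$-th row. This takes fewer than $2k^2$ steps and stores $O(k)$ values, but each processor transfers $\Theta(k^2)$ values. Each strategy gives up one resource to save the other two. We therefore take a budget for each resource as input, and try to meet all three budgets approximately.

\vspace{7pt}
\noindent\textbf{Our Contribution. }
We consider \emph{one-shot} strategies, which compute every node once. The \emph{time} of a strategy is its number of parallel compute steps, its \emph{volume} is the largest number of transfers made by a processor, and its \emph{footprint} is the largest number of values stored anywhere in the machine at once. Let $n$ be the number of nodes and $\Do$ the maximum out-degree.

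Our main result (Theorem~\ref{th:main}) takes any achievable budgets $(T,c,M)$ for these quantities. In randomized polynomial time and without extra processors, it returns a one-shot strategy with
\[
\text{time } O(T\log^5 n),\qquad \text{volume } O(\Do\, c\log n),\qquad \text{footprint } O(M\log^2 n).
\]
There is no assumption on the depth, the in-degree or the structure of the DAG, and there are no additive terms. If communication is instead measured by the number of distinct values that leave their processor, the factor $\Do$ disappears (Corollary~\ref{cor:total}). To our knowledge, no polylogarithmic guarantee for general DAGs was known even for time together with one of the other two resources.

The main new tool concerns memory. A linear program can control the average memory use of a schedule, but not directly its peak. We show that a parallel schedule of small \emph{average} memory and a sequential order of small \emph{peak} memory can always be merged into a parallel schedule of small peak memory, with almost no loss of time (Theorem~\ref{th:peak}). When communication is free, this already gives time $(2+\varepsilon)T$ and footprint $O(M\log^2 n/\varepsilon)$ on every DAG (Corollary~\ref{cor:two}).

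The main result bounds the total memory, not that of each processor. Theorem~\ref{th:fast} adds a weaker per-processor bound, which can be traded against volume. The main result also counts transfers, whereas the cost function of~\cite{BPY} counts parallel I/O steps. This change is necessary: Theorem~\ref{th:hard} shows that one-shot MPP with the original cost is quasi-NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$, even for $\Do\le3$ and unlimited memory.

\section{Related Work}

For one processor, Carpenter et al.~\cite{CRSS} approximate the I/O cost of one-shot red-blue pebbling within a polylogarithmic factor, on DAGs of bounded out-degree and with polylogarithmically more fast memory. Minimizing the peak memory of a sequential order is the register sufficiency problem. It has polylogarithmic approximations~\cite{KARR,ACMM}, recently improved to $O(\log n)$ by Anand~\cite{Anand}, and no constant-factor approximation under the Small Set Expansion Hypothesis~\cite{WAPL}.

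Papadimitriou and Ullman~\cite{PU} introduced the trade-off between parallel time and communication volume, and Afrati et al.~\cite{APP} studied its complexity. Elango et al.~\cite{Elango} consider a parallel pebble game that counts transfers. DAG scheduling in the BSP model is APX-hard~\cite{PAY}, and optimizing the schedule first and the memory management afterwards can lose a linear factor~\cite{PBY}. Polylogarithmic approximations are known for scheduling with a uniform communication \emph{delay}~\cite{Davies,Maiti}, but that model limits neither volume nor memory.

For time and memory, Blumofe and Leiserson~\cite{BL} bound the time, space and communication of fully strict computations. Blelloch, Gibbons and Matias~\cite{BGM} handle arbitrary DAGs, with extra space proportional to $k$ times the depth; this can exceed the necessary space by a polynomial factor. Eyraud-Dubois et al.~\cite{EMSV} show that even on trees, there may be no schedule within constant factors of both separate optima. For general DAGs under a memory limit, recent work uses heuristics~\cite{Lamprou}. What we call the area of a schedule is a form of cumulative memory~\cite{AS}.

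Our rounding borrows several techniques. The linear program uses spreading constraints~\cite{ENRS}, and it clusters nodes by a metric that describes whether they share a processor, as in~\cite{Davies}. The uncrossing of clusters comes from min-max partitioning~\cite{ST,Bansal}. The perturbation of the time axis is Feige's argument for bandwidth~\cite{Feige}, run with Rao's embedding~\cite{Rao}. That step has to solve a problem containing unique-machine precedence scheduling with unit jobs. We point out that its polylogarithmic loss is consistent with the known lower bounds for that problem~\cite{GRT}, though not with the polynomial hardness conjectured in~\cite{UMPS} (unless $NP\subseteq BPP$).

\section{Model Definition}\label{sec:model}

Let $G=(V,E)$ be a DAG with $n\ge2$ nodes and maximum out-degree $\Do\ge1$, and let $k\le n$ be the number of processors. We write $[a]=\{1,\dots,a\}$ and $(x)_+=\max(x,0)$. Logarithms are to base $2$. Our algorithms are randomized, and succeed with high probability (w.h.p.), i.e., with probability $1-O(1/n)$.

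\subsection{Multiprocessor Red-Blue Pebbling}

We recall the game of~\cite{BPY}. Each processor may have at most $r$ red pebbles of its own shade on the DAG, while blue pebbles are unlimited. A node can carry several pebbles. In one step, any set of processors act in parallel, each on one node, and all of them apply the same one of the following rules.
\begin{itemize}[itemsep=-2pt]
\item \emph{Save:} put a blue pebble on a node that has a red pebble of the processor.
\item \emph{Load:} put a red pebble of the processor on a node that has a blue pebble.
\item \emph{Compute:} put a red pebble of the processor on a node whose in-neighbors all have one.
\end{itemize}
Pebbles can be deleted for free. A strategy begins with no pebbles, and must end with a pebble on every sink. Save and load steps are called \emph{I/O steps}. For a parameter $g\in\mathbb Z^+$, the \emph{cost} of a strategy is its number of compute steps plus $g$ times its number of I/O steps. A strategy is \emph{one-shot} if every node is computed exactly once, by one processor.

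\subsection{Time, Volume and Footprint}

\begin{definition}
The \emph{time} of a strategy is its number of compute steps. Its \emph{volume} is the maximum, over the processors, of the number of saves and loads of that processor. Its \emph{footprint} is the maximum number of nodes that carry a pebble (of any color) at the same moment.
\end{definition}

Except in Theorem~\ref{th:fast}, we set $r=\infty$ and restrict memory only through the footprint.

\subsection{Model Discussion}

Volume is the usual measure in communication lower bounds for parallel algorithms~\cite{ITT}, and footprint is the usual measure in space-efficient scheduling~\cite{BL,BGM,EMSV}. A strategy of time $T$ and volume $c$ has cost at least $T+gc$. The cost can be higher, because different processors may need their transfers at different moments.

The footprint includes values that are stored only in slow memory, so evicting a value does not reduce it. It counts a value once, however many copies exist. The strategies that we construct put at most $\Do+2$ pebbles on a node.

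All our guarantees are relative to one-shot strategies. Recomputation can be cheaper, and we make no claim relative to strategies that use it.

\section{Fundamental Properties}\label{sec:basics}

\subparagraph*{Strategies as schedules.}
A \emph{timing} of length $T$ is a map $\sigma:V\to[T]$ with $\sigma(u)<\sigma(v)$ for every edge $(u,v)$. Its \emph{steps} are the sets $\sigma^{-1}(i)$, which may be empty. A topological order is a timing with one node in each step. A \emph{schedule} is a timing together with a partition $V_1,\dots,V_k$ of $V$ such that each step has at most one node of each $V_j$.

The \emph{net} $N_u$ of a node $u$ consists of $u$ and its out-neighbors. For $X\subseteq V$, let $\cut(X)$ be the number of nodes $u$ such that $N_u$ meets both $X$ and $V\setminus X$. The \emph{lifetime} of $u$ in $\sigma$ is $\lambda(u)=\max_{v\in N_u}\sigma(v)-\sigma(u)$, and $u$ is \emph{pending after step $i$} if $\sigma(u)\le i<\sigma(u)+\lambda(u)$. Let $\peak(\sigma)$ be the largest number of nodes pending after any step, and let $\area(\sigma)=\sum_u\lambda(u)$. Counting step by step gives $\area(\sigma)\le T\cdot\peak(\sigma)$.

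\begin{lemma}\label{lem:translate}
Let $z$ be the number of sinks.
\begin{enumerate}[label=(\alph*),itemsep=-2pt]
\item If a one-shot strategy has time $T$, volume $c$ and footprint $M$, then $z\le M$, and its compute steps form a schedule of length $T$ with peak at most $M$ and $\cut(V_j)\le c$ for all $j$.
\item A schedule of length $T$ with timing $\sigma$ yields a one-shot strategy with time at most $T$ and footprint at most $2\peak(\sigma)+z$, in which processor $j$ makes exactly $\cut(V_j)$ transfers.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All sinks are pebbled at the end. A pending node must carry a pebble, since it is needed later and cannot be recomputed. Suppose $N_u$ meets both $V_j$ and its complement. If $u\notin V_j$, then processor $j$ must load $u$. If $u\in V_j$, then $u$ must be saved, and only $j$ can be the first to save it.

(b) After compute step $i$, consider each new node $u$ whose net meets several processors. Its own processor saves it, the other processors that meet $N_u$ load it, and the blue pebble is deleted. We then clear all non-sinks that are not pending after step $i$. Throughout, every pebbled node is a sink, or is pending after step $i-1$ or after step $i$.
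\end{proof}

To \emph{subdivide} a timing is to replace each step by several consecutive steps, among which its nodes are distributed.

\begin{lemma}\label{lem:subdivide}
A node that is pending during the replacement of step $i$ is pending after step $i-1$ or after step $i$ of the original timing. Hence subdividing at most doubles the peak.
\end{lemma}

\begin{proof}
Such a node $u$ has $\sigma(u)\le i$ and an out-neighbor $v$ with $\sigma(v)\ge i$. It is pending after step $i-1$ if $\sigma(u)<i$, and after step $i$ otherwise.
\end{proof}

In particular, if a one-shot strategy has footprint $M$, then some topological order has peak at most $2M$.

\subparagraph*{Known tools.}
We use the following three facts. In a pseudometric, $B(v,x)$ denotes the set of points within distance $x$ of $v$.

\begin{fact}[{\cite[Theorem 1.2]{Anand}}]\label{f:order}
In polynomial time, one can find a topological order whose peak is within a factor $O(\log n)$ of the minimum.
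\end{fact}

Using the older $O(\log^{3/2}n)$-approximation~\cite{ACMM,WAPL} instead would cost another factor $\sqrt{\log n}$ in our memory bounds, and would change nothing else.

\begin{fact}[\cite{CKR,FRT}]\label{f:ldd}
There is a $\beta=O(\log n)$ such that for every pseudometric on $n$ points and every $\delta>0$, one can sample in polynomial time a partition into parts of diameter at most $\delta$, where each ball $B(v,x)$ meets more than one part with probability at most $\beta x/\delta$.
\end{fact}

\begin{fact}[Chernoff bound]\label{f:chernoff}
For every constant $C$, a sum of independent random variables with values in $[0,a]$ and total expectation at most $e$ is $O(e+a\log n)$ with probability at least $1-n^{-C}$.
\end{fact}

\section{Trade-offs Between Time and Memory}\label{sec:peak}

A timing of length $T$ and peak $M$ has two weaker consequences: there is a timing of length $T$ and area at most $MT$, and there is a topological order of peak at most $2M$. We show that together, these two conditions are nearly sufficient. The two witnesses may be completely unrelated.

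\begin{theorem}\label{th:peak}
Let $\sigma$ be a timing of length $T$ with $\area(\sigma)\le MT$, where $M>0$. Let $\pi$ be a topological order, and let $\varepsilon>0$. In polynomial time, one can find a timing $\sigma'$ of length at most $(1+\varepsilon)T$ such that each step of $\sigma'$ is contained in a step of $\sigma$, and
\[
\peak(\sigma')\le 2\peak(\pi)\log n+\frac{18M\log^2 n}{\varepsilon}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Draw each node $v$ at the point $(\pi(v),\sigma(v))$. All edges point up and to the right, so we may cut the drawing along a horizontal or vertical line and execute the two sides one after the other. We do this recursively. If the values inside a box have small average memory, some horizontal line is crossed by few of them, and cutting there costs no time. Otherwise we cut vertically. This is cheap in memory because of $\pi$, but both sides now have to go through all the steps of the box. The extra time is charged to the large area of the box. The full proof is in Appendix~\ref{app:peak}.
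\end{proof}

Since the area is easy to minimize, we obtain our first algorithm.

\begin{corollary}\label{cor:two}
Let $0<\varepsilon\le1$, and let $T,M$ be given such that some one-shot strategy on $k$ processors has time at most $T$ and footprint at most $M$. In polynomial time, one can find a one-shot strategy on $k$ processors with time at most $(2+\varepsilon)T$ and footprint $O(M\log^2 n/\varepsilon)$. No bound on its volume is claimed.
\end{corollary}

\begin{proof}
Minimize $\sum_u(e_u-t_u)$ subject to $1\le t_v\le T$ for all nodes, $t_v-t_u\ge1$ for all edges $(u,v)$, and $e_u\ge t_v$ for all $v\in N_u$. These are difference constraints, so an integral optimum can be found in polynomial time. It is a timing of length $T$ and area at most $MT$. Apply Theorem~\ref{th:peak} with an order of peak $O(M\log n)$ from Fact~\ref{f:order}. Then subdivide each step of $x$ nodes into $\lceil x/k\rceil$ steps of at most $k$ nodes. This adds at most $n/k\le T$ steps, and Lemmas~\ref{lem:subdivide} and~\ref{lem:translate} finish the proof.
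\end{proof}

The factor $2$ matches list scheduling without any memory limit~\cite{Graham}, which is optimal under a variant of the Unique Games Conjecture~\cite{Svensson}.

\section{Trade-offs Between Time, Communication and Memory}\label{sec:main}

\begin{theorem}\label{th:main}
Let $r=\infty$, and let $T,c,M$ be given such that some one-shot strategy on $k$ processors has time at most $T$, volume at most $c$ and footprint at most $M$. In randomized polynomial time, one can find a one-shot strategy on $k$ processors with time $O(T\log^5 n)$, volume $O(\Do\,c\log n)$ and footprint $O(M\log^2 n)$.
\end{theorem}

Time, footprint and cuts never exceed $n$, so we may assume $T,c,M\le n$. Trying all such triples gives polynomially many strategies that approximate the entire trade-off. In particular, the minimum of $T+gc$ over one-shot strategies can be approximated within $O(\log^5 n+\Do\log n)$, for every $g$.

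\subparagraph*{A linear program with two metrics.}
Besides $T$ and $M$, the program has parameters $Q$, $b$ and $s$. Its variables are times $t_v\in[1,T]$ and two pseudometrics $d\le T$ and $\rho\le1$ on $V$. Intuitively, $d(u,v)$ is the distance of two nodes in time, and $\rho(u,v)$ indicates that they are on different processors. For all edges $(u,v)$, all $a\in V$ and all $\ell\in[4T]$, we require
\begin{align}
t_v-t_u&\ge\max\{1,\,d(u,v)\},\tag{P1}\label{p1}\\
\textstyle\sum_{u}\max_{v\in N_u}(t_v-t_u)&\le MT,\tag{P2}\label{p2}\\
\textstyle\sum_{v}\big(1-d(a,v)/\ell\big)_+&\le k\ell,\tag{P3}\label{p3}\\
\textstyle\sum_{v}\big(1-\rho(a,v)-d(a,v)/\ell\big)_+&\le \ell,\tag{P4}\label{p4}\\
\textstyle\sum_{u}\max_{v\in N_u}\rho(u,v)&\le Q,\tag{P5}\label{p5}\\
\textstyle\sum_{u}\max_{v,w\in N_u}\big(\rho(a,v)-\rho(a,w)\big)&\le b,\tag{P6}\label{p6}\\
\textstyle\sum_{v}\big(1-\rho(a,v)\big)&\le s.\tag{P7}\label{p7}
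\end{align}
With an auxiliary variable for each maximum and positive part, this is a linear program of polynomial size.

\begin{lemma}\label{lem:feasible}
Take a one-shot strategy with time at most $T$ and footprint at most $M$. Partition $V$ into \emph{groups}, each of which is computed by a single processor. If every group $X$ has $\cut(X)\le b$ and $|X|\le s$, and at most $Q$ nets meet more than one group, then the program is feasible.
\end{lemma}

\begin{proof}
Let $\sigma$ be the timing of the strategy. Set $t_v=\sigma(v)$ and $d(u,v)=|\sigma(u)-\sigma(v)|$. Let $\rho$ be $0$ within groups and $1$ between groups. Then \eqref{p1} is clear, and the left side of \eqref{p2} is $\area(\sigma)\le MT$. A step has at most $k$ nodes, and at most one from each group. Since $\sum_{i\in\mathbb Z}(1-|i|/\ell)_+=\ell$, this gives \eqref{p3} and \eqref{p4}. The left side of \eqref{p5} counts the nets that meet several groups. The left sides of \eqref{p6} and \eqref{p7} are the cut and the size of the group of $a$.
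\end{proof}

\subparagraph*{Forming clusters.}
We first round $\rho$ into sets of nodes that will stay together on a processor.

\begin{lemma}\label{lem:cluster}
Given a feasible solution, one can find a partition of $V$ into \emph{clusters} such that every cluster $X$ has $\rho$-diameter at most $1/2$ and $\cut(X)\le8b$, and $\sum_X\cut(X)=O(\Do Q\log n)$. If $b\ge n$, then moreover only $O(Q\log n)$ nets meet more than one cluster.
\end{lemma}

\begin{proof}[Proof sketch]
Fact~\ref{f:ldd} and \eqref{p5} control the total cut. A part with a large cut is replaced by a ball that contains it and has a small cut, which exists by \eqref{p6}. Overlaps are then removed without increasing any cut. See Appendix~\ref{app:cluster}.
\end{proof}

\subparagraph*{Perturbing the time axis.}
Many nodes of a cluster may have the same value $t_v$. However, \eqref{p4} forces most of them to be far apart in $d$, and by \eqref{p1} we can afford to shift the nodes by a function that is Lipschitz in $d$. We say that $U\subseteq V$ has \emph{density} $D$ if $|U\cap B(a,x)|\le Dx$ for all $a\in U$ and all integers $x\ge1$, where balls are taken in $d$.

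\begin{lemma}\label{lem:spread}
There is an integer $\Lambda=O(\log^2 n)$, depending only on $n$, with the following property. Let $d\le n$ be a pseudometric on $V$, let $f:V\to\mathbb R$, and fix at most $n+1$ sets $U\subseteq V$ of densities $D_U$. In polynomial time, one can sample $\varphi:V\to\mathbb R$ such that w.h.p.
\begin{enumerate}[label=(\roman*),itemsep=-2pt]
\item $|\varphi(u)-\varphi(v)|\le\Lambda\, d(u,v)$ for all $u,v\in V$, and
\item on each set $U$, the function $\lfloor f+\varphi\rfloor$ takes no value more than $O(D_U\log^2 n)$ times.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
We add up random bumps at all scales of $d$. A node at distance $x$ from a set of other nodes then has randomness of magnitude $\Omega(x)$ that does not affect the others. A moment bound turns this into (ii). See Appendix~\ref{app:spread}.
\end{proof}

\subparagraph*{Combining the steps.}

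\begin{lemma}\label{lem:round}
Suppose the program is feasible, $G$ has at most $M$ sinks, and some topological order has peak at most $2M$. In randomized polynomial time, one can find a one-shot strategy on $k$ processors with time $O(T\log^5 n)$, volume $O((\Do Q/k+b)\log n)$ and footprint $O(M\log^2 n)$, in which each processor has at most
\[
O\big((s+b)\log n+\Do\,(M/k)\log^2 n\big)
\]
red pebbles at any moment. If $b\ge n$, the strategy makes $O(Q\log n)$ saves in total.
\end{lemma}

\begin{proof}
\emph{Step 1: clusters.} Solve the program and apply Lemma~\ref{lem:cluster}. Let $a$ lie in a cluster $X$, and let $x\in[T]$. For $\ell=4x$, each $v\in X$ with $d(a,v)\le x$ contributes at least $1-\frac12-\frac14=\frac14$ to \eqref{p4}, so there are at most $16x$ such nodes. Since $d\le T$, larger radii add no nodes, and $X$ has density $16$. In the same way, \eqref{p3} with $\ell=2x$ shows that $V$ has density $4k$. Finally, \eqref{p7} gives $|X|\le2s$.

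\emph{Step 2: rounds.} Apply Lemma~\ref{lem:spread} to the clusters and the set $V$, with $f(v)=(\Lambda+1)t_v$. Let $F=f+\varphi$. For an edge $(u,v)$, write $x=t_v-t_u$. By \eqref{p1},
\[
1\le x\le F(v)-F(u)\le(2\Lambda+1)x,
\qquad\text{and so}\qquad
1\le\lfloor F(v)\rfloor-\lfloor F(u)\rfloor\le(2\Lambda+2)x .
\]
Any two values of $F$ differ by at most $(2\Lambda+1)T$. After a shift, $\lfloor F\rfloor$ is therefore a timing of length $T_1=(2\Lambda+2)T$. By \eqref{p2}, its area is at most $MT_1$. We call its steps \emph{rounds}. A round has $O(k\log^2 n)$ nodes in total, and $O(\log^2 n)$ nodes from any one cluster.

\emph{Step 3: peak memory.} Apply Theorem~\ref{th:peak} with $\varepsilon=1$ and an order of peak $O(M\log n)$ from Fact~\ref{f:order}, and discard empty rounds. We get at most $\min(2T_1,n)$ rounds, with peak $O(M\log^2 n)$. Each new round is contained in an old one, so the bounds on the size of a round remain valid. Let $A_i$ consist of the sinks and the nodes pending after round $i-1$ or round $i$. Then $|A_i|=O(M\log^2 n)$.

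\emph{Step 4: processors.} Assign each cluster to a uniformly random processor, independently. We apply Fact~\ref{f:chernoff} to the following sums over the clusters of processor $j$, for every $j$ and every round $i$. There are polynomially many such sums.
\begin{itemize}[itemsep=-1pt]
\item The number of nodes in round $i$. Each term and the expectation are $O(\log^2 n)$, so the sum is at most some $K=O(\log^3 n)$.
\item The sum of the cuts, which is an upper bound on $\cut(V_j)$. Each term is at most $8b$, and the expectation is $O(\Do Q\log n/k)$. The sum is $O((\Do Q/k+b)\log n)$.
\item The sum of $m_X=|\{u\in A_i: N_u\cap X\ne\emptyset\}|$. Here $m_X\le|X|+\cut(X)\le2s+8b$. A net meets at most $\Do+1$ clusters, so the expectation is at most $(\Do+1)|A_i|/k$. The sum is $O((s+b)\log n+\Do(M/k)\log^2 n)$.
\end{itemize}

By the first bound, we can subdivide each round into $K$ steps and obtain a schedule. Its length is at most $2T_1K=O(T\log^5 n)$. Convert it into a strategy by Lemma~\ref{lem:translate}(b). The second bound gives the volume. By Lemma~\ref{lem:subdivide}, only nodes of $A_i$ are pebbled during round $i$, which gives the footprint. Processor $j$ only places a red pebble on $u$ if $N_u$ meets $V_j$, so the third bound limits its red pebbles. A node is saved at most once, and only if its net meets several clusters, which proves the last claim.
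\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Use the node sets of the $k$ processors in the assumed strategy as groups. By Lemma~\ref{lem:translate}(a) and Lemma~\ref{lem:feasible}, the program is feasible with $b=c$, $Q=kc$ and $s=n$. Lemmas~\ref{lem:translate}(a) and~\ref{lem:subdivide} give the remaining hypotheses of Lemma~\ref{lem:round}.
\end{proof}

Choosing $b=s=n$ instead handles the case where all transfers share one channel.

\begin{corollary}\label{cor:total}
Let $r=\infty$, and let $T,Q,M$ be given such that some one-shot strategy has time at most $T$, at most $Q$ saves in total, and footprint at most $M$. In randomized polynomial time, one can find a one-shot strategy with time $O(T\log^5 n)$, footprint $O(M\log^2 n)$, and in total $O(Q\log n)$ saves and $O(\Do Q\log n)$ loads.
\end{corollary}

\begin{proof}
Every net that meets several processors needs a save, so Lemmas~\ref{lem:feasible} and~\ref{lem:round} apply. In the output, each saved value is loaded at most $\Do$ times.
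\end{proof}

\subparagraph*{Limited fast memory.}
The strategy of Theorem~\ref{th:main} may place much of its footprint on a single processor. We can limit this by allowing more communication.

\begin{theorem}\label{th:fast}
Let $r,T,c,M$ be given such that some one-shot strategy with $r$ red pebbles per processor has time at most $T$, volume at most $c$ and footprint at most $M$. For any $\alpha\in\mathbb Z^+$, one can find in randomized polynomial time a one-shot strategy with time $O(T\log^5 n)$, volume $O(\Do(c+T/\alpha)\log n)$ and footprint $O(M\log^2 n)$, which uses
$O\big(\alpha r\log n+\Do(M/k)\log^2 n\big)$
red pebbles per processor.
\end{theorem}

The proof, in Appendix~\ref{app:fast}, applies Lemma~\ref{lem:round} with groups of size at most $\alpha r$. For example, suppose that $\Do=O(1)$ and that the data fit into the combined fast memory, i.e., $M\le kr$. Then $\alpha=g$ preserves $T+gc$ up to a polylogarithmic factor, using $gr\polylog n$ red pebbles per processor. We do not know whether $r\polylog n$ red pebbles suffice.

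\section{Inapproximability}\label{sec:hard}

For bounded out-degree, we have approximated the lower bound $T+gc$ on the cost of a one-shot strategy. The cost itself is much harder to approximate.

\begin{theorem}\label{th:hard}
Let $\varepsilon>0$. Unless $NP\subseteq DTIME(n^{\polylog n})$, no deterministic polynomial-time algorithm finds a one-shot strategy whose cost is within a factor $2^{\log^{1-\varepsilon}n}$ of the one-shot optimum. This holds for $r=\infty$ and $\Do\le3$, with unbounded in-degree, and with $k$ and $g$ given in the input and polynomial in $n$.
\end{theorem}

\begin{proof}[Proof sketch]
We reduce from Min-Rep. Each constraint becomes a row of gadgets that contains too much work for one processor, so the row has to be split somewhere. The position of the split selects a pair of labels. The DAG runs through one phase for each label, and a split causes heavy traffic in the phases of its two labels. Splits that share a label can do these transfers in parallel. The number of I/O steps is then proportional to the number of distinct labels selected. The full proof is in Appendix~\ref{app:hard}.
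\end{proof}

The same reduction rules out randomized algorithms, with $BPTIME$ in place of $DTIME$. Thus the transfers of every processor can be kept close to optimal, but it is hard to make the transfers of different processors coincide.

\appendix

\section{From average to peak memory: proof of Theorem~\ref{th:peak}}\label{app:peak}

Let $\mu=2M\log n/\varepsilon$. First remove the empty steps of $\sigma$. This increases neither its length nor its area. Afterwards its length is some $T_0\le\min(T,n)$. The lifetime of a node is now at most the number of nodes in later steps, so $\area(\sigma)\le n^2/2$. All lifetimes below refer to this timing.

\subsection{The construction}

A \emph{box} is a pair of integer intervals $(I,J)$. It contains the nodes $v$ with $\sigma(v)\in I$ and $\pi(v)\in J$. Its \emph{height} is $h=|I|$. A node $u$ is \emph{internal} to the box if $u$ is not a sink and the box contains all of $N_u$. The \emph{weight} $a$ of the box is the sum of the lifetimes of its internal nodes.

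We build an ordered binary tree of boxes with root $([T_0],[n])$. A box of height $1$ is a leaf. A box of height $h\ge2$ is split into an earlier and a later child, as follows.
\begin{itemize}
\item If $a\le\mu h$, the box is \emph{light}, and we split $I$. At least $\lfloor h/2\rfloor\ge h/3$ split positions leave both sides with height at most $3h/4$. An internal node $u$ is pending at exactly $\lambda(u)$ positions. Hence at one of these balanced positions, at most $3a/h\le3\mu$ internal nodes are pending. We split there.
\item If $a>\mu h$, the box is \emph{heavy}, and we split $J$. List the internal nodes in the order $\pi$, and let $u^*$ be the first at which the running sum of lifetimes exceeds $a/2$. We split immediately after $\pi(u^*)$. This separates $u^*$ from its out-neighbors, so $u^*$ is internal to neither child. The internal nodes of the earlier child precede $u^*$, and those of the later child follow it. Thus both children have weight at most $a/2$.
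\end{itemize}
Number the leaves from left to right, and let $\sigma'(v)$ be the number of the leaf that contains $v$.

Each leaf is contained in a step of $\sigma$. The endpoints of an edge $(u,v)$ therefore lie in different leaves. The split that separates them puts $u$ in the earlier child, since both $\sigma$ and $\pi$ increase along the edge. Hence $\sigma'$ is a timing. Different heavy boxes have different nodes $u^*$, so there are at most $n$ heavy boxes. By the count of leaves below, the tree then has polynomial size.

\subsection{Analysis}

Heights and weights never increase along a path from the root. A heavy box has a positive integer weight, which is at least halved in its children. So a path has at most $1+\log(n^2/2)=2\log n$ heavy boxes. A light split multiplies the height by at most $3/4$, so a path has at most $\log_{4/3}n\le3\log n$ light boxes.

\emph{Length.} Consider the total height of the current boxes as the tree is built. It starts at $T_0$, and ends at the number of leaves. A light split preserves it, and a heavy split increases it by $h<a/\mu$. The boxes containing a given node form a path from the root, so each lifetime is counted in the weight of at most $2\log n$ heavy boxes. The number of leaves is thus at most
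\[
T_0+\frac{2\log n\cdot\area(\sigma)}{\mu}\le T+\frac{2MT\log n}{\mu}=(1+\varepsilon)T .
\]

\emph{Peak.} Let $u$ be pending after step $i$ of $\sigma'$. Then $u$ is internal to the root and to no leaf. Let $X$ be the deepest box to which it is internal. The net $N_u$ has a node in a leaf numbered at most $i$, and a node in a leaf numbered above $i$. The leaves below $X$ are consecutive, so $X$ is an ancestor of leaf $i$.

By the choice of $X$, its split separates $N_u$. If $X$ is heavy, then $u$ is pending in $\pi$ at the split position, and at most $\peak(\pi)$ nodes have this property. If $X$ is light, then $u$ is one of the at most $3\mu$ internal nodes pending in $\sigma$ at the split position. Summing over the ancestors of leaf $i$ gives
\[
\peak(\sigma')\le2\peak(\pi)\log n+9\mu\log n=2\peak(\pi)\log n+18M\log^2 n/\varepsilon .\qquad\qed
\]

\section{Proofs for Section~\ref{sec:main}}

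\subsection{Forming clusters: proof of Lemma~\ref{lem:cluster}}\label{app:cluster}

All balls and diameters here refer to $\rho$. Apply Fact~\ref{f:ldd} with $\delta=1/8$. The net $N_u$ lies in the ball around $u$ of radius $\max_{v\in N_u}\rho(u,v)$. By \eqref{p5}, the expected number of nets that meet several parts is at most $8\beta Q$. Among $O(\log n)$ independent samples, w.h.p.\ one has at most $16\beta Q$ such nets. A net meets at most $\Do+1$ parts, so the cuts of the parts of this sample sum to $O(\Do Q\log n)$. If $b\ge n$, we are done.

Otherwise, consider a part $X$ with $\cut(X)>8b$, and choose $a\in X$. Let $\theta$ be uniform in $[1/8,1/4]$. The ball $B(a,\theta)$ separates $N_u$ with probability at most $8\max_{v,w\in N_u}(\rho(a,v)-\rho(a,w))$. By \eqref{p6}, one of these at most $n$ distinct balls has cut at most $8b$. It contains $X$ and has diameter at most $1/2$. Replace $X$ by this ball. After doing so for all such parts, we have a cover of $V$ by sets of diameter at most $1/2$ and cut at most $8b$, and the sum of the cuts has not increased.

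To remove the overlaps, we use the inequality
\[
\cut(X\setminus Y)+\cut(Y\setminus X)\le\cut(X)+\cut(Y).
\]
It holds for each net separately. A net separated by $X\setminus Y$ has a node in $X\setminus Y$, and another node that is outside $X$ or inside $Y$; so it is separated by $X$ or by $Y$. The case of $Y\setminus X$ is symmetric. A net separated by both differences meets both, and is therefore separated by both $X$ and $Y$.

Hence if two sets $X,Y$ of the cover intersect, we can replace $X$ by $X\setminus Y$, or $Y$ by $Y\setminus X$, without increasing the cut of the replaced set. The sets still cover $V$. They only shrink, so this pair stays disjoint and no diameter grows. After at most $n^2$ replacements, the nonempty sets form the required partition. \qed

\subsection{Perturbing the time axis: proof of Lemma~\ref{lem:spread}}\label{app:spread}

\subparagraph*{The function.}
The \emph{scales} are the powers of two $\delta$ with $1\le\delta\le n$. For each scale, sample $R=\Theta(\log n)$ independent partitions from Fact~\ref{f:ldd}. We treat the parts of different partitions as different objects. For a part $X$ at scale $\delta$, define
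\[
\psi_X(v)=\min\{\delta,\;2\beta\cdot d(v,V\setminus X)\},
\]
where the distance to the empty set is infinite. This function is $2\beta$-Lipschitz and vanishes outside $X$.

With probability at least $1/2$, the part $X$ containing $v$ contains all of $B(v,\delta/(2\beta))$, and then $\psi_X(v)=\delta$. For a large enough constant in $R$, a Chernoff bound shows that w.h.p.\ this happens in at least $R/4$ of the partitions, for every node and every scale. Fix partitions with this property. Let $\gamma_X$ be independent standard Gaussians, and set\footnote{We treat the Gaussians as exact reals. Computing $\varphi$ up to an additive error of $1/2$, and using $\Lambda+2$ in place of $\Lambda+1$ in Step 2 of Lemma~\ref{lem:round}, only changes constants.}
\[
\varphi(v)=\frac1{\sqrt R}\sum_X\gamma_X\psi_X(v).
\]

\subparagraph*{Property (i).}
In each partition, at most two parts contribute to $\varphi(u)-\varphi(v)$. This difference is therefore a centered Gaussian of variance at most $8\beta^2(1+\log n)\,d(u,v)^2$. W.h.p., all these differences are within $O(\sqrt{\log n})$ standard deviations. This gives (i) with $\Lambda=O(\beta\log n)=O(\log^2 n)$.

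\subparagraph*{Property (ii).}
Fix a set $U$ of density $D$, and let $m=\lceil4\log n\rceil$. Call a sequence $v_1,\dots,v_m\in U$ \emph{colliding} if $\lfloor f+\varphi\rfloor$ has the same value on all its nodes. Repetitions are allowed. Let $w(x)=\min(1,2/x)$, with $w(0)=1$, and let $x_i=\min_{j<i}d(v_i,v_j)$. We claim that
\begin{equation}\label{eq:collide}
\Pr[\,v_1,\dots,v_m\text{ is colliding}\,]\le\prod_{i=2}^m w(x_i).
\end{equation}
It suffices to show that, conditioned on $\varphi(v_1),\dots,\varphi(v_{i-1})$, the value $\varphi(v_i)$ falls into any given unit interval with probability at most $w(x_i)$. This is trivial for $x_i\le2$. Otherwise, take the scale $\delta$ with $x_i/2\le\delta<x_i$. The parts at this scale that contain $v_i$ contain no earlier node of the sequence. Condition on the Gaussians of all other parts, which determines $\varphi(v_1),\dots,\varphi(v_{i-1})$. Then $\varphi(v_i)$ is still a Gaussian, with standard deviation at least $\delta\sqrt{R/4}/\sqrt R\ge x_i/4$. Its density function is at most $4/(\sqrt{2\pi}\,x_i)\le2/x_i$. This proves~\eqref{eq:collide}.

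Now fix $a\in U$. At most $2D$ nodes of $U$ are within distance $2$ of $a$. For each $j\ge1$ with $2^j<n$, at most $2^{j+1}D$ nodes of $U$ are at a distance in $(2^j,2^{j+1}]$, and $w\le2^{1-j}$ on this range. Therefore
\[
\sum_{v\in U}w(d(a,v))\le 6D\log n=:L .
\]
Since $w(x_i)\le\sum_{j<i}w(d(v_i,v_j))$, summing $w(x_i)$ over $v_i\in U$ gives at most $mL$, whatever the earlier nodes are. We sum~\eqref{eq:collide} over $v_m,v_{m-1},\dots,v_1$ in this order. The expected number of colliding sequences is thus at most $n(mL)^{m-1}$.

If $2mL$ or more nodes of $U$ share a value, there are at least $(2mL)^m$ colliding sequences. By Markov's inequality, this has probability at most $n2^{-m}\le n^{-3}$. As $2mL=O(D\log^2 n)$, a union bound over the sets $U$ proves (ii). \qed

\subsection{Limited fast memory: proof of Theorem~\ref{th:fast}}\label{app:fast}

Consider a processor $j$ in the assumed strategy. Divide the course of the strategy into consecutive \emph{segments} for $j$. We close a segment as soon as $j$ has made $\alpha r$ computations or $r$ transfers in it, and the last segment runs to the end of the strategy. At most $T/(\alpha r)+c/r$ segments are closed. The nodes that $j$ computes in a segment form a group $X$, so $|X|\le\alpha r$.

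Suppose that $X$ separates the net $N_u$. There are two cases.
\begin{itemize}[itemsep=-1pt]
\item If $u\notin X$, then $j$ uses $u$ in the segment without computing it there. So $j$ loads $u$ in the segment, or has a red pebble on $u$ when the segment begins.
\item If $u\in X$, then $u$ has an out-neighbor $v\notin X$. Suppose that $j$ does not save $u$ in the segment. Until the segment ends, $u$ can then only carry a red pebble of $j$. Hence $v$ is computed after the segment, so the segment is a closed one, and $u$ must still have this red pebble when it closes.
\end{itemize}
It follows that $\cut(X)\le3r$. Moreover, there are no pebbles initially, and each closing contributes at most $r$ to each of two groups. The cuts of all groups of $j$ therefore sum to at most
\[
c+2r\Big(\frac{T}{\alpha r}+\frac cr\Big)=3c+\frac{2T}{\alpha}=:c'.
\]
By Lemma~\ref{lem:feasible}, the program is feasible with $b=\min(3r,c')$, $Q=kc'$ and $s=\alpha r$. The other hypotheses of Lemma~\ref{lem:round} hold as in Theorem~\ref{th:main}, and its conclusion is the claim. \qed

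\section{Inapproximability of the cost: proof of Theorem~\ref{th:hard}}\label{app:hard}

An instance of Min-Rep can be written as a set $[f]$ of labels and $m\ge1$ nonempty lists of pairs of labels. A solution is a set $R\subseteq[f]$ that contains both labels of some pair from every list, and the goal is to minimize $|R|$. For every $\varepsilon>0$, instances of size $N$ cannot be approximated within $2^{\log^{1-\varepsilon}N}$ in polynomial time, unless $NP\subseteq DTIME(N^{\polylog N})$~\cite{Kortsarz}. By repeating pairs, we may assume that all lists have the same length $q$.

\subsection{The construction}

For each list, we form a \emph{row} of \emph{stations} $0,1,\dots,2fq$. For $h\in[2fq]$, \emph{link} $h$ joins stations $h-1$ and $h$. It carries the pair whose position in the list is congruent to $h$ modulo $q$. Let $y=m(2fq+1)$ be the total number of stations, and let $P=4fy$. The DAG has the following nodes.
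\begin{itemize}[itemsep=-1pt]
\item Each station has an \emph{anchor}, and an \emph{$i$-port} for every label $i\in[f]$.
\item There is a path of \emph{barriers} $z_0,z_1,\dots,z_f$. Every $i$-port has an edge to $z_i$.
\item For every label $i$ and every link whose pair contains $i$, there are $P$ \emph{$i$-messages}. Each has an edge to the $i$-ports of both stations of the link. In addition, a single directed path starts at $z_{i-1}$ and visits all $i$-messages, row by row and link by link.
\item Let $n_0$ be the number of nodes so far, and let $W=P(n_0+2f)$. Each port has $W$ \emph{glue} sources of its own. Each of these has an edge to the port and an edge to the anchor of the same station.
\end{itemize}
We set $k=m(2f+1)$, $g=2qfW/P$ and $r=\infty$. All out-degrees are at most $3$, and all parameters are polynomial in $N$ and in $n$.

\subsection{From a solution to a strategy}

Let $R$ be a solution. In each list, choose one position whose pair lies in $R$, and break the row at the $2f$ links that correspond to this position. This leaves $k$ runs of at most $q$ stations each. Give each run its own processor, which computes the glue sources, ports and anchors of these stations. The messages of link $h$ go to the processor of station $h$. All barriers go to the first processor.

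We compute the glue sources in parallel, in at most $qfW$ steps. The remaining $n_0$ nodes are computed one at a time, for a total of at most $2qfW=gP$ compute steps. The anchors and $z_0$ need no communication. For $i=1,\dots,f$, we then proceed as follows.
\begin{enumerate}[itemsep=-1pt]
\item Compute the $i$-messages along their path from $z_{i-1}$. The path changes processor at most $k\le y$ times, which takes at most $2y$ I/O steps.
\item Pass the $i$-messages of broken links to the preceding run. Such messages exist only if $i\in R$. Every processor sends at most $P$ and receives at most $P$ of them, so $2P$ parallel I/O steps suffice.
\item Compute the $i$-ports, pass them to the first processor in at most $2y$ I/O steps, and compute $z_i$.
\end{enumerate}
There are at most $4fy+2P|R|=P+2P|R|$ I/O steps. The cost is at most $gP(2+2|R|)\le4gP|R|$.

\subsection{From a strategy to a solution}

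Given a one-shot strategy of cost $C$, we find a solution of size at most $2C/(gP)$. If $C\ge gPf/2$, the set $[f]$ will do. Assume therefore that $C<gPf/2=qf^2W$. Then there are fewer than $Pf/2\le W/4$ I/O steps, so every processor loads fewer than $W/4$ values.

We use the following observation twice. If two nodes are computed on different processors and have $x$ common in-neighbors, then one of the two processors loads at least $x/2$ of these. Indeed, each in-neighbor is computed only once.

Applied to the glue sources, the observation shows that every port is computed on the same processor as its anchor. Each station thus belongs to one processor. A row has more than $2qf^2W$ glue sources. If all its stations belonged to the same processor, that processor would have to compute more than $2qf^2W-W/4>C$ nodes, which is impossible. So every row has a link whose two stations belong to different processors. Choose one such link in each row. The labels in their pairs form a solution $R$.

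For $i\in R$, apply the observation to the two $i$-ports of a chosen link whose pair contains $i$. Some processor loads at least $P/2$ of the $i$-messages of this link before computing its port. These loads take place after the computation of $z_{i-1}$ and before that of $z_i$. Such periods are disjoint for different labels, so $C\ge gP|R|/2$, as required.

Together, the two directions turn a $\kappa$-approximation for one-shot MPP into an $8\kappa$-approximation for Min-Rep. Since $n$ is polynomial in $N$, we have $8\cdot2^{\log^{1-\varepsilon}n}\le2^{\log^{1-\varepsilon/2}N}$ for $0<\varepsilon<1$ and large $N$. This proves the theorem. \qed

\end{document}
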